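# The Worst-Case Block Length for Conditional Gaussianity under the Hadamard Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply an iterated Hadamard-type transform with parameter $\lambda$ to $N=2^n$ i.i.d. copies of a signal in Gaussian noise. Ma, Yao, Yuan and Zhang proved, under a fourth moment condition, that most outputs become Gaussian conditionally on the earlier outputs. We study how large $N$ must be in the worst case, as the ratio $S$ of input variance to noise variance tends to infinity.

For algebraic $\lambda$ and $n/(\log S)^2\to t$, the largest possible fraction of non-Gaussian outputs converges to the survival probability of a Brownian motion in an interval. Its speed is an explicit arithmetic height. For the Hadamard matrix itself, block length $S^{\Theta(\log S)}$ is thus necessary and sufficient in the worst case to make half of the outputs nearly Gaussian. The extremal input is a noisy discrete Gaussian on a number field. At every block length polynomial in $S$, almost all of its conditional output laws are nearly singular to every unimodal density.

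For each transcendental $\lambda$, some $n=o((\log S)^2)$ suffices, but no single function of this kind works for all transcendental $\lambda$.

## 1. Introduction

### 1.1. Conditional Central Limit Theorem and Hadamard Transform

Fix $\lambda\in(0,1)$, and put $\mu=\sqrt{1-\lambda^2}$ and $\theta=\mu/\lambda$. Let
$$H_\lambda=\begin{bmatrix}\lambda&\mu\\ \mu&-\lambda\end{bmatrix},\qquad H_{\lambda,n}=B_N H_\lambda^{\otimes n},\qquad N=2^n,$$
where $B_N$ is the bit-reversal permutation. The Hadamard transform is the case $\lambda=1/\sqrt2$. For i.i.d. copies $\xi_1,\dots,\xi_N$ of an input $\xi$, the output is $\eta=H_{\lambda,n}(\xi_1,\dots,\xi_N)^T$.

Ma, Yao, Yuan and Zhang (2024) [14] studied inputs of the form
$$\xi=\xi_0+G_a,\tag{1.1}$$
where $G_a\sim\mathcal N(0,a)$ is independent of $\xi_0$. Assuming $\mathbb E\xi_0^4<\infty$, they proved that along almost every polarization path the law of $\eta_k$ given $\eta_{1:k-1}$ approaches a Gaussian in KL-divergence. Its variance becomes independent of the observed values. At large block lengths, low conditional entropy therefore means low conditional variance, which is their explanation of Hadamard compression.

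Their proof extends the compactness argument of Carlen and Soffer (1991) [5] and gives no bound on the block length. For conditional sums, which correspond to a single path, the theory was developed further by Ye, Yao, Yuan and Wang (2026) [20] and by Ye and Yao (2026) [19].

### 1.2. Speed of Polarization

Polarization was introduced by Arıkan (2009) [1]. In the binary case its speed is polynomial in $N$, as shown by Guruswami and Xia (2015) [7]. Polarization over the reals was studied by Haghighatshoar, Abbe and Telatar (2012) [8], Arıkan (2021) [2] and Yuan *et al.* (2023) [21].

The closest quantitative result that we know for continuous sources is due to Sriramu, Gavalakis, Kontoyiannis and Wagner (2026) [16]. For a fixed source of finite entropy on the circle, they bound the unpolarized fraction by $O((\log N)^{-1/12})$. They also give an example where it is $\Omega(1/\log N)$. We know of no earlier matching upper and lower bounds on the worst-case block length for the inputs (1.1).

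### 1.3. Entropy Jumps and Sums of Dilates

Tao (2010) [17] proved that $H(X+X')\ge H(X)+\frac12\log2-o(1)$ for i.i.d. variables of large entropy in a torsion-free group. His proof combines an inverse sumset theorem with the entropy power inequality.

For finite sets $A\subset\mathbb R$, Konyagin and Łaba (2006) [11] showed that $|A+\theta A|/|A|\to\infty$ as $|A|\to\infty$ when $\theta$ is transcendental. For algebraic $\theta$, with conjugates $\theta_j$ and leading coefficient $b$, the sharp asymptotic constant is $b\prod_j(1+|\theta_j|)$. This is due to Krachun and Petrov (2023) [12] for algebraic integers and to Conlon and Lim (2025) [6] in general.

We borrow Tao's strategy, and from the work on dilates we take the idea of representing multiplication by $\theta$ as a matrix acting on a progression. Our variables have densities and no prescribed lattice structure, so this structure must be recovered from differential entropies.

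## 2. Paper Structure and Main Results

Logarithms are natural. Let $\mathcal C_S$ be the class of inputs (1.1) with $a>0$ and $\operatorname{Var}\xi\le Sa$. No higher moment is assumed.

The number $\theta$ is algebraic exactly when $\lambda$ is. In that case, let $f(x)=b\prod_{j=1}^d(x-\theta_j)$ be its primitive minimal polynomial in $\mathbb Z[x]$, with $b>0$, and define
$$s=s(\lambda)=\log b+\frac12\sum_{j=1}^d\log(1+|\theta_j|^2).\tag{2.1}$$
For transcendental $\lambda$, put $s=\infty$. For a standard Brownian motion $B$, let
$$\Psi(u)=\mathbb P\Big(\sup_{r\le u}|B_r|<\tfrac12\Big)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2u/2},\qquad \Psi(\infty)=0 .$$

In Section 3 we state the Main Theorem. For algebraic $\lambda$ and $S\to\infty$, it says that the worst-case fraction of non-Gaussian outputs over $\mathcal C_S$ is
$$\Psi\big(4s^2n/(\log S)^2\big)+o(1).$$
We also prove the upper bound there. The conditional entropy is a martingale in an interval of length $\frac12\log S$. We show that, until the conditional law becomes nearly Gaussian, its steps have size at least any prescribed $s'<s$, apart from $O(\log S)$ steps on average.

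In Section 4 we construct, for each algebraic $\lambda$, inputs that attain the bound. Their conditional laws are combs whose fineness performs a simple random walk with steps $\pm s$.

In Section 5 we deduce a lower bound for successive reconstruction in Hadamard compression. We also show that the result for transcendental $\lambda$ cannot be improved for all such $\lambda$ at once.

## 3. Main Theorem and Key Lemma

### 3.1. Statement of Main Theorem

As in [14], $h(X|Y)$, $\operatorname{Var}(X|Y)$ and $D(X|Y)$ are random variables determined by $Y$. Here $D$ is the KL-divergence from the Gaussian with the same mean and variance.

A *source* $W=(X|Y)$ is a random pair, with $X$ real, such that
$$V(W):=\mathbb E\operatorname{Var}(X|Y)<\infty,\qquad h(W):=\mathbb Eh(X|Y)>-\infty .$$
We measure its non-Gaussianity by
$$\bar D(W)=\tfrac12\log\big(2\pi eV(W)\big)-h(W)\ \ge\ \mathbb ED(X|Y).$$
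This is the average divergence of the conditional law from $\mathcal N(\mathbb E(X|Y),V(W))$. It controls both the shape of that law and the fluctuation of its variance. Put
$$F_\varepsilon(S,n)=\sup_{\xi\in\mathcal C_S}\frac1N\,\#\big\{k:\bar D(\eta_k|\eta_{1:k-1})>\varepsilon\big\}.$$

**Theorem 3.1 (Main Theorem).** *Fix $\lambda\in(0,1)$ and $\varepsilon>0$. Let $S\to\infty$ and $n/(\log S)^2\to t$.*

1. *If $\lambda$ is algebraic and $t\in[0,\infty]$, then $F_\varepsilon(S,n)\to\Psi(4s^2t)$.*
2. *If $\lambda$ is transcendental and $t\in(0,\infty]$, then $F_\varepsilon(S,n)\to0$.*

*Both statements remain true with $\mathbb ED$ in place of $\bar D$.*

**Remark 3.1.** For the Hadamard transform, $s=\frac12\log2$, so
$$F_\varepsilon(S,n)=\Psi\big(n/(\log_2S)^2\big)+o(1).$$
In the worst case, half of the outputs become nearly Gaussian at $N=S^{(c+o(1))\log_2S}$, where $c=\Psi^{-1}(1/2)\approx0.189$.

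This kernel is the slowest in the family. Indeed, $1+|\theta_j|^2\ge2|\theta_j|$ gives $e^{2s}\ge2^d\,b\,|f(0)|\ge2$, with equality only for $\theta=1$. For comparison, $s(1/2)=\log4$ and $s(3/5)=\log5$.

We recall the recursive structure of the transform [14, 21]. With $(X',Y')$ an independent copy of $(X,Y)$, define
$$W^0=(\lambda X+\mu X'\,|\,Y,Y'),\qquad W^1=(\mu X-\lambda X'\,|\,Y,Y',\lambda X+\mu X').$$
For a binary word $w$, the source $W^w$ is obtained by iteration. If $\omega_1\cdots\omega_n$ is the binary expansion of $k-1$, then $(\eta_k|\eta_{1:k-1})$ is the source $W_n=\xi^{\omega_1\cdots\omega_n}$. We take the $\omega_j$ to be independent fair bits, so that fractions of indices become probabilities.

The entropy jump $\Delta(W)=h(W^0)-h(W)$ is nonnegative. By orthogonality and the chain rule,
$$h(W^1)=h(W)-\Delta(W),\qquad V(W^1)\le V(W^0)=V(W).$$
Hence $h(W_n)$ is a martingale, $V(W_n)$ is nonincreasing, and $\bar D(W_n)$ is a nonnegative supermartingale.

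For $\xi\in\mathcal C_S$, the noise component of $\eta_k$ is independent of the signal and of the earlier outputs. Therefore
$$a\le V(W_n)\le Sa,\qquad 0\le h(W_n)-\tfrac12\log(2\pi ea)\le L:=\tfrac12\log S.\tag{3.1}$$

### 3.2. Key Lemma and its Proof

**Lemma 3.2 (Key Lemma).** *Let $X_1,X_2,X_3$ be independent real random variables with finite variance and finite differential entropy, depending on an index $i\to\infty$. Suppose that*
$$\sup_x\mathbb P\big(|X_1-x|\le e^{h(X_1)}\big)\to0.\tag{3.2}$$
*Then*
$$\liminf_{i\to\infty}\ \frac16\sum_{j\ne k}\big[h(\lambda X_j+\mu X_k)-h(X_j)\big]\ \ge\ s .$$

We first list the published results used in this section. The Ruzsa distance is
$$d_R(X,Y)=h(X-Y)-\tfrac12h(X)-\tfrac12h(Y),$$
computed with independent copies. On $\mathbb Z$, Shannon entropy $H$ replaces $h$. We write $U_P$ for a uniform variable on $P$. A *progression* of rank $m$ is the image of an integer box under an affine map $\mathbb Z^m\to\mathbb Z$. It is *proper* if the map is injective on the box.

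- **(F1)** [13] If $X,Y$ are independent in $\mathbb R^r$, $0<w<1$, and the entropies are finite, then $h(\sqrt w\,X+\sqrt{1-w}\,Y)\ge wh(X)+(1-w)h(Y)$.
- **(F2)** [10, 17] The distance $d_R$ satisfies the triangle inequality on $\mathbb R$ and on $\mathbb Z$.
- **(F3)** [17, Theorem 1.11, with (14) and (17)] If $X$ is finitely supported in $\mathbb Z$ and $d_R(X,X)\le K$, then $d_R(X,U_Q)=O_K(1)$ for a progression $Q$ of rank $O_K(1)$.
- **(F4)** [18, Theorem 3.40] A non-proper progression $Q\subset\mathbb Z$ of rank $m\ge2$ lies in a progression of rank at most $m-1$ and size $O_m(|Q|)$.
- **(F5)** [4, Theorem 1.2] For independent $X_j$ with $D(X_j)\le K$,
$$D\Big(\sum_jX_j\Big)\le C_K\sum_j\mathbb E|X_j-\mathbb EX_j|^4\Big/\Big(\sum_j\operatorname{Var}X_j\Big)^2 .$$

In this subsection and in Appendix B, limits are taken along a fixed nonprincipal ultrafilter, and assertions are understood to hold on a set of indices belonging to it. Thus sequences in compact spaces converge, and bounded integers are constant. We write $X\approx Y$ when $d_R(X,Y)$ is bounded. By (F2), this relation is transitive.

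The next two propositions are proved in Appendices A and B. Here $kP$ is the $k$-fold sumset, $|P|$ is Lebesgue or counting measure, and $\|\cdot\|$ is the sup norm.

**Proposition 3.3.** *Let $P=-P$ be a compact subset of $\mathbb R$ with nonempty interior, or a finite nonempty subset of $\mathbb Z$. Suppose that $|4P|\le K|P|$ and $d_R(X,U_P)\le K$. Then $|h(X)-\log|P||\le2K$, and there is a discrete function $Z$ of $X$ with*
$$X-Z\in2P,\qquad H(Z)\le2K+\log K.$$
*In particular, $X$ lies in some translate of $2P$ with probability at least $e^{-2K}/K$.*

**Proposition 3.4.** *Let $X\approx X$ be a sequence of real random variables with finite variance and entropy. There is a fixed $m\ge1$ and, depending on $i$, there are*

- *a lattice $\Gamma=\prod_{j=1}^mN_j^{-1}\mathbb Z\subset\mathbb R^m$ with all $N_j\to\infty$,*
- *a primitive vector $v\in\Gamma$ with $\|v\|\to0$,*
- *a linear map $\pi:\mathbb R^m\to\mathbb R$ with $\pi(v)\neq0$,*

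*with the following property. Put $\Lambda=\Gamma+\mathbb Rv$, $\Lambda_r=\{x\in\Lambda:\|x\|\le r\}$ and $P_r=\pi(\Lambda_r)$. For every fixed $r>0$, the map $\pi$ is injective on $\Lambda_r$ and $|P_r|\asymp|P_1|$. Moreover, $X\approx U_{P_1}$.*

**Proof of Lemma 3.2.** Pass to a subsequence realizing the lower limit, which we may assume is finite. Then the mutual informations
$$I_{jk}=I(X_k;X_j+\theta X_k)=h(\lambda X_j+\mu X_k)-h(X_j)+\tfrac12\log(1+\theta^2)$$
are bounded. We must show that $\theta$ is algebraic and that
$$\lim\,(I_{jk}+I_{kj})\ge2s+\log(1+\theta^2).\tag{3.3}$$

Since $I_{jk}\ge h(X_k)+\log\theta-h(X_j)$, the three entropies differ by $O(1)$. Hence $X_j\approx-\theta X_k$ whenever $j\ne k$. As there are three indices, transitivity gives
$$X_1\approx X_2\approx X_3\approx-\theta X_1.$$
Apply Proposition 3.4 to $X_1$. Then $X_j\approx U_{P_1}$ for every $j$. Also $\theta U_{P_1}\approx U_{P_1}$, because $P_1$ is symmetric.

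*Step 1: multiplication by $\theta$ is a bounded matrix.* By Proposition 3.3, there are $z\in\mathbb R$ and a fixed $c>0$ such that $A=\{p\in P_1:\theta p\in z+P_2\}$ has measure at least $c|P_1|$. Fix an integer $J$ with $Jc|P_1|>|P_2|$, and let $q=J!$.

For $x\in\Lambda_{1/J}$, the sets $A+j\pi(x)$ with $0\le j\le J$ lie in $P_2$, so two of them meet. Thus $j\theta\pi(x)\in P_4$ for some $1\le j\le J$. Consequently there is a unique $\psi(x)\in\Lambda_{4q}$ with $\pi\psi(x)=q\theta\pi(x)$.

Let $\gamma_1,\dots,\gamma_m$ be the coordinate basis of $\Gamma$. Define a linear map $T$ by $qT\gamma_j=\psi(\gamma_j)$, so that $\pi T=\theta\pi$. Injectivity of $\pi$ on $\Lambda_{8q}$ gives, by induction, $\psi(k\gamma_j)=k\psi(\gamma_j)$ for $0\le k\le N_j/J$. Hence $T$ is bounded.

The vectors $qTv$ and $q\theta v$ are bounded elements of $\Lambda$ with the same image under $\pi$, so they coincide. In summary,
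$$\pi T=\theta\pi,\qquad Tv=\theta v,\qquad qT\Lambda\subset\Lambda,\qquad T\to T_\infty .$$

*Step 2: $\theta$ is algebraic.* If $m=1$, then $P_2$ is an interval of length $O(e^{h(X_1)})$, and Proposition 3.3 contradicts (3.2). So $m\ge2$.

Let $\bar T$ be the map induced on $\mathbb R^m/\mathbb Rv$, and let $\chi$ be its characteristic polynomial. Since $q\bar T$ preserves the lattice $\Lambda/\mathbb Rv\cong\mathbb Z^{m-1}$, we have $q^{m-1}\chi\in\mathbb Z[x]$. The roots of $\chi$ are bounded, so $\chi$ does not depend on $i$.

Let $\hat v=\lim v/\|v\|$ and $\hat\pi=\lim\pi/\|\pi\|$. Then $\hat\pi(\hat v)=0$. Otherwise, for a basis vector $\gamma_j\notin\mathbb Rv$, the vector $\gamma_j-\pi(\gamma_j)v/\pi(v)$ would be a nonzero bounded element of $\Lambda\cap\ker\pi$.

Thus $\hat\pi$ is a left eigenvector, with eigenvalue $\theta$, of the map induced by $T_\infty$ on $\mathbb R^m/\mathbb R\hat v$. That map has characteristic polynomial $\chi$, so $\chi(\theta)=0$. This proves the lemma for transcendental $\theta$.

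Now let $f$ be as in (2.1). The bounded map $q^df(T)$ sends $\Lambda$ into $\Lambda\cap\ker\pi$, so it kills every $\gamma_j$. Hence $f(T)=0$. Since $f$ is irreducible, $\chi=(f/b)^r$ for some integer $r\ge1$.

*Step 3: the limit group.* Choose a basis of $\Lambda/\mathbb Rv$. For each prime $p\mid b$, the integer matrices $q\bar T$ converge over $\mathbb Z_p$ to a matrix $qT_p$. We have $f(T_p)=0$, and $T_p$ has characteristic polynomial $\chi$.

Factor $f=f_+f_-$ over $\mathbb Q_p$, where $f_+$ contains exactly the roots of $p$-adic absolute value greater than $1$. Put
$$E_0=\prod_{p\mid b}\mathbb Q_p^{m-1}/\ker f_-(T_p),\qquad E=E_0\times\mathbb R^m .$$
Let $T_*$ be the automorphism of $E$ given by the $T_p$ and $T_\infty$. Gauss's lemma gives $\prod_j\max(1,|\theta_j|_p)=|b|_p^{-1}$. Therefore $T_*$ multiplies Haar measure on $E_0$ by $b^r$. Since $f(T_*)=0$, the group $E$ is a vector space over $\mathbb K=\mathbb Q(\theta)$, with $\theta$ acting as $T_*$.

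Define $\phi_i:\mathbb Q\Lambda\to E$ as follows. The second component of $\phi_i(x)$ is $x$. The first is the image in $E_0$ of $x\bmod\mathbb Rv\in\mathbb Q^{m-1}$.

Let $\mathcal R$ be the space of real sequences modulo the ultrafilter. Let $\mathcal L$ consist of the bounded sequences $x=(x_i)$ with $kx_i\in\Lambda$ for some fixed integer $k\ge1$, again modulo the ultrafilter. The map $\pi:\mathcal L\to\mathcal R$ is injective, and its image is a $\mathbb K$-subspace. The rule
$$\Phi(\pi x)=\lim\phi_i(x_i)$$
is $\mathbb Q$-linear and satisfies $\Phi(\theta\pi x)=\Phi(\pi Tx)=T_*\Phi(\pi x)$. We extend it to a $\mathbb K$-linear map $\Phi:\mathcal R\to E$.

*Step 4: passing to the limit.* Let $X$ be one of the $X_j$. By Proposition 3.3, we can write
$$X=z(A)+\pi(\rho),$$
where $A\in\{1,2,\dots\}$ and $\rho\in\Lambda_2$ are functions of $X$, and $H(A)=O(1)$. Order the labels by decreasing probability. Then $\mathbb E\log A\le H(A)$, so $A$ is tight.

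For each fixed label $k$, the sequence $z(k)$ is an element of $\mathcal R$. The variables $U_i=\Phi(z(A))+\phi_i(\rho)$ are therefore tight in $E$. Let $(A_*,U)$ be the limit in law of $(A,U_i)$.

We check that $U$ has finite entropy with respect to Haar measure. Let $\rho^\circ$ be uniform on $\Lambda_2$ for the Haar measure of $\Lambda$, so that $\pi(\rho^\circ)$ is uniform on $P_2$. The average divergence of the law of $\rho$ given $A$ from that of $\rho^\circ$ equals
$$\log|P_2|-\mathbb Eh(X|A)=O(1).$$
Up to $o(1)$ in total variation, $\rho^\circ$ is a uniform point of $\Gamma\cap[-2,2]^m$ plus a uniform point of $[0,1)v$. Since $N_j\to\infty$, the integer coordinates of that lattice point become uniform modulo any fixed integer, independently of its position in the cube. Also $\Gamma\to\Lambda/\mathbb Rv$ is onto. Hence $\phi_i(\rho^\circ)$ converges to the uniform law on the product of a compact open subgroup of $E_0$ with $[-2,2]^m$.

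By data processing and lower semicontinuity, $H(A_*)$ and $\mathbb Eh(U|A_*)$ are finite. Given $A_*$, the variable $U$ lies in a translate of a fixed compact set. These properties are preserved by $T_*$, by independent sums and by coordinate projections. All entropies below are therefore finite.

Now take $(X,X')=(X_j,X_k)$, with independent limits $U,U'$. Let $(\hat X,\hat X')$ be a conditionally independent copy of $(X,X')$ given $X+\theta X'$. We claim that
$$(\hat U_i+T_*\hat U_i')-(U_i+T_*U_i')\to0\quad\text{in probability}.\tag{3.4}$$
By tightness, it suffices to consider any sequence of outcomes whose four labels are bounded, and hence constant. Along such a sequence, $\lim(U_i+T_*U'_i)=\Phi(X+\theta X')$, and the same holds with hats. The two arguments of $\Phi$ agree, which proves (3.4).

Data processing gives $I_{jk}\ge I(U_i';\hat U_i+T_*\hat U_i')$. By (3.4) and lower semicontinuity of mutual information,
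$$\lim I_{jk}\ge h(U+T_*U')-h(U).\tag{3.5}$$

*Step 5: the entropy inequality on $E$.* The polynomial $f$ has simple roots. So $\mathbb R^m$ is a direct sum of invariant lines and planes $E_1,E_2,\dots$, on each of which $T_\infty$ is multiplication by a real or complex number. Let $t_l$ be its modulus on $E_l$, and put $w_l=(1+t_l^2)^{-1}$.

Let $g_l$ be the average entropy of the $E_l$-component of $U$ given its components in $E_0,\dots,E_{l-1}$. Define $g'_l$ in the same way for $U'$. Apply the chain rule to $U+T_*U'$, and in each term condition further on the earlier components of both $U$ and $U'$. On $E_0$, the entropy of the sum is at least that of the second summand. On the other factors we use (F1). This gives
$$h(U+T_*U')\ge g_0'+r\log b+\sum_{l\ge1}\Big[w_lg_l+(1-w_l)g_l'+\frac{\dim E_l}2\log(1+t_l^2)\Big].$$
Add the same inequality with $U$ and $U'$ exchanged. The characteristic polynomial of $T_\infty$ is $(x-\theta)(f/b)^r$, so
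$$h(U+T_*U')+h(U'+T_*U)\ge h(U)+h(U')+2rs+\log(1+\theta^2).$$
Together with (3.5) and $r\ge1$, this proves (3.3). $\square$

### 3.3. Sources with Nearly Stationary Variance

Call $W$ *$\gamma$-stationary* if $V(W^{11})\ge(1-\gamma)V(W)$. Call it *normalized* if $\mathbb E(X|Y)=0$ and $V(W)=1$. Normalizing a source does not change stationarity, $\Delta$ or $\bar D$, for the source or for its descendants.

The first lemma is a stable, conditional form of the Kagan–Linnik–Rao characterization of the normal law [9]. It takes the place of a tail assumption.

**Lemma 3.5.** *If normalized sources $W_i$ satisfy $V(W_i^{11})\to1$, then their conditional laws converge weakly to $\mathcal N(0,1)$, in probability.*

*Proof.* Take four independent copies $(X_j,Y_j)$. Put
$$\mathbf X=(X_1,\dots,X_4),\qquad c=(\mu^2,-\lambda\mu,-\lambda\mu,\lambda^2),\qquad \zeta=\langle c,\mathbf X\rangle.$$
Then $W_i^{11}=(\zeta|\mathcal G)$, where $\mathcal G$ is generated by the $Y_j$ and the projection of $\mathbf X$ onto $c^\perp$. The hypothesis says that
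$$\|\mathbb E(\zeta|\mathcal G)\|_2\to0.\tag{3.6}$$

The conditional laws and their second moments are jointly tight. Along a subsequence, we may represent the four independent copies so that both converge almost surely. The characteristic functions then converge together with their first derivatives. Let $\varphi_j$ be the limits, so that $\varphi_j'(0)=0$.

For $u\perp c$, (3.6) gives $\mathbb E[\zeta e^{\mathrm i\langle u,\mathbf X\rangle}|Y_1,\dots,Y_4]\to0$ in $L^2$. Using a countable dense set of $u$ and continuity, we get almost surely
$$\sum_jc_j\,\varphi_j'(u_j)/\varphi_j(u_j)=0\qquad\text{for all small }u\perp c .$$
The continuous functions $g_j(x)=c_j(\varphi_j'/\varphi_j)(x/c_j)$ thus vanish at $0$ and satisfy $\sum g_j(x_j)=0$ for small $x_j$ with $\sum x_j=0$. Taking two nonzero arguments shows that they equal one odd function. Taking three shows that this function is additive, hence linear.

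So $\varphi_j(u)=e^{-\sigma^2u^2/2}$ near $0$, and all four limit laws equal $\mathcal N(0,\sigma^2)$. They are independent, so $\sigma^2$ is deterministic.

It remains to show that no variance is lost. Let $M$ be the median of $X_1/c_1$, $X_2/c_2$ and $X_3/c_3$. The difference $M-\zeta$ is a function of the projection of $\mathbf X$ onto $c^\perp$, and is bounded in $L^2$. By (3.6), $\mathbb E\zeta M\to1$.

If $|M|>R$, then two of these three independent variables exceed $R$ in modulus. Hence $\mathbb P(|M|>R)=O(R^{-4})$. So $M$ is bounded in $L^3$, and $\zeta M$ is uniformly integrable. In the Gaussian limit, $\zeta$ is independent of $M-\zeta$, and therefore $\mathbb E\zeta M\to\sigma^2$. Thus $\sigma^2=1$ for every subsequential limit. $\square$

**Lemma 3.6.** *For each finite $s'<s$ there are $\gamma>0$ and $K<\infty$ such that every $\gamma$-stationary source with $\bar D(W)\ge K$ has $\Delta(W)\ge s'$.*

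*Proof.* Otherwise there are normalized sources $W_i$ with $V(W_i^{11})\to1$, $h(W_i)\to-\infty$ and $\Delta(W_i)<s'$. Let $X_y$ have the conditional law given $y$, and put $h_y=h(X_y)$. For independent copies,
$$h(\lambda X_y+\mu X_{y'})\ge\max(h_y,h_{y'})+\log\min(\lambda,\mu).$$
Averaging, as in [16], gives $\mathbb E|h_Y-h_{Y'}|=O(1)$. Hence $h_Y\to-\infty$ in probability. Together with Lemma 3.5, this gives sets $B_i$ of probability $1-o(1)$ such that $X_{y}$ satisfies (3.2) for any choice of $y\in B_i$.

The function
$$(y_1,y_2,y_3)\mapsto\frac16\sum_{j\ne k}\big[h(\lambda X_{y_j}+\mu X_{y_k})-h_{y_j}\big]$$
is nonnegative by (F1), and its mean is $\Delta(W_i)$. It is therefore at most $s'+o(1)$ at some triple with $y_1\in B_i$. This contradicts Lemma 3.2. $\square$

**Lemma 3.7.** *For all $K,\varepsilon>0$ there are $\gamma>0$ and $m\ge1$ such that every $\gamma$-stationary source with $\bar D(W)\le K$ has $\bar D(W^{0^m})\le\varepsilon$. Here $0^m$ is the word of $m$ zeros.*

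*Proof.* Take normalized $W_i$ with $V(W_i^{11})\to1$ and $\bar D(W_i)\le K$. It suffices to show that $\bar D(W_i^{0^i})\to0$. The variable in $W_i^{0^i}$ is a sum $\sum c_jX_j$ over independent copies, with $\sum c_j^2=1$ and $\max c_j\to0$.

Fix a small $\beta>0$ and a large $R$. Enlarge $Y$ to $Y^*=(Y,\mathbf 1_{|X|\le R})$. This can only lower the average entropy of the sum, and it lowers $h(W_i)$ by at most $\log2$. Let $h_y$ and $v_y$ be the entropy and variance given $Y^*=y$. Since $\mathbb Ev_{Y^*}\le1$, we have $\mathbb E|h_{Y^*}|\le C_K$.

Call $y$ *good* if the indicator equals $1$, $v_y\ge1-\beta$ and $h_y\ge-R$. By Lemma 3.5 and Markov's inequality, we can fix $R$ so that $Y^*$ is good with probability at least $1-\beta$ for large $i$.

Let $w=\sum c_j^2\mathbf 1_{\{Y_j^*\text{ good}\}}$, and condition on all the $Y_j^*$. If $w\ge1-2\beta$, the good summands have total variance at least $1-3\beta$. By (F5), their sum has divergence at most $C_R\sum c_j^4=o(1)$. The whole sum then has entropy at least $\frac12\log(2\pi e(1-3\beta))-o(1)$.

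If $w<1-2\beta$, we use the lower bound $-\sum c_j^2|h_{Y_j^*}|$ from (F1). For each $j$, this event implies the same event with the $j$th term of $w$ deleted. The latter is independent of $Y_j^*$, and has probability $o(1)$ uniformly in $j$ by Chebyshev's inequality. This case therefore contributes at least $-o(1)$ to the average entropy.

Hence $\limsup\bar D(W_i^{0^i})\le-\frac12\log(1-3\beta)$. Let $\beta\to0$. $\square$

### 3.4. Proof of the Upper Bound in Theorem 3.1

Fix $0<s'<s$ and $\varepsilon'>0$. Take $K$ from Lemma 3.6, and then $m$ from Lemma 3.7 applied to $K,\varepsilon'$. Choose $\gamma$ small enough for both lemmas. For $\xi\in\mathcal C_S$, let
$$\tau=\min\{j:\bar D(W_j)\le\varepsilon'\}.$$
Since $\bar D(W_j)$ is a nonnegative supermartingale,
$$\mathbb P(\bar D(W_n)>\varepsilon)\le\mathbb P(\tau>n)+\varepsilon'/\varepsilon.\tag{3.7}$$
The right side decreases with $n$, so it suffices to treat $t<\infty$. All estimates below are uniform in $\xi$.

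Call $j<\tau$ *slow* if $\Delta(W_j)<s'$. There are two kinds of slow times.

If $W_j$ is not $\gamma$-stationary, then $\log V$ drops by at least $\gamma$ over the next two steps with conditional probability at least $1/4$. By (3.1), its total drop is at most $\log S$. The expected number of such times is at most $8\gamma^{-1}\log S$.

If $j$ is slow and $W_j$ is $\gamma$-stationary, then $\bar D(W_j)<K$ by Lemma 3.6. By Lemma 3.7, $\tau\le j+m$ with conditional probability at least $2^{-m}$. At most $m$ indices satisfy $j<\tau\le j+m$, so the expected number of such times is at most $m2^m$.

Thus the expected number of slow times is $O(L)$.

Put $x_j=(h(W_j)-\frac12\log(2\pi ea))/L$. Then $x_j\in[0,1]$, and $x_{j+1}=x_j\pm\Delta(W_j)/L$ with equal probabilities.

Fix $\beta\in(0,1)$. Let $u(r,x)$ be the probability that a Brownian motion started at $x$ stays in $(-\beta,1+\beta)$ until time $r$. Choose $r_0>0$ with $u(r_0,\cdot)\ge1-\beta$ on $[0,1]$. For $r\ge r_0$, the function $u$ has bounded derivatives of each order, and $\frac12u_{xx}=u_r\le0$. In particular, it is concave in $x$. Define
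$$M_j=u\big(r_0+(n-j)s'^2/L^2,\ x_j\big).$$

Suppose that $j<\tau$ is not slow. By concavity, shrinking the step from $\Delta(W_j)/L$ to $s'/L$ can only increase the conditional mean of $M_{j+1}$. Taylor's formula and the heat equation then bound the conditional drift of $M_j$ above by $O(L^{-3})$. At a slow time, concavity bounds it above by $O(L^{-2})$. Since $n=O(L^2)$,
$$(1-\beta)\,\mathbb P(\tau>n)\le\mathbb EM_{n\wedge\tau}\le M_0+O(1/L).$$
The function $u(r,\cdot)$ is largest at $1/2$, and $n/L^2\to4t$. Hence
$$\limsup M_0\le\Psi\big(4s'^2t/(1+2\beta)^2\big).$$
Insert these bounds in (3.7), and let $\beta\downarrow0$, $\varepsilon'\downarrow0$ and $s'\uparrow s$. This proves part 2 and the upper bound in part 1. Since $\mathbb ED\le\bar D$, both also hold for $\mathbb ED$. $\square$

## 4. The Slowest Inputs

In this section $\lambda$ is algebraic, and constants may depend on it.

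### 4.1. Construction

Let $\mathcal O$ be the ring of integers of $\mathbb K=\mathbb Q(\theta)$. Let $\sigma_1,\dots,\sigma_d$ be the embeddings of $\mathbb K$ in $\mathbb C$, with $\sigma_1$ the inclusion and $\sigma_j\theta=\theta_j$. Extend them to $\mathbb K_{\mathbb R}=\mathbb K\otimes\mathbb R$.

Given a fractional ideal $I$ and widths $\alpha_j>0$ that agree on conjugate embeddings, put
$$\|z\|_\alpha^2=\sum_j|\sigma_jz|^2/\alpha_j^2,\qquad \ell=\log\frac{\alpha_1\cdots\alpha_d}{\operatorname{Norm}(I)}.$$
The *discrete Gaussian* on a coset of $I$ in $\mathbb K_{\mathbb R}$ has weights proportional to $e^{-\|z\|_\alpha^2/2}$.

Set $a=2/S$. A source $(X|Y)$ is a *comb of level $\ell$* if, for some fixed $(I,\alpha)$ as above, each conditional law is that of
$$\sigma_1(Z)/\alpha_1+G_a .\tag{4.1}$$
Here $Z$ is a discrete Gaussian independent of $G_a$, on a coset of $I$ that may depend on $Y$.

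Our input $\xi_S$ is (4.1) with $Z$ on $\mathcal O$ and all $\alpha_j=S^{1/(4d)}$. Its level is $L/2$, and all its moments are finite. For the Hadamard transform it is
$$\xi_S=S^{-1/4}Z+G_{2/S},\qquad \mathbb P(Z=z)\propto e^{-z^2/(2\sqrt S)},\quad z\in\mathbb Z .$$

Let $\kappa(W)$ be the average, over $Y$, of the total variation distance from the conditional law to the set of unimodal densities.

**Theorem 4.1.** *Let $\lambda$ be algebraic, $S\to\infty$ and $n/(\log S)^2\to t<\infty$. Then $\operatorname{Var}\xi_S\to1$, so $\xi_S\in\mathcal C_S$ for large $S$. For this input there is a set of at least $(\Psi(4s^2t)-o(1))N$ indices $k$ on which, uniformly,*
$$\kappa(\eta_k|\eta_{1:k-1})\to1,\qquad V(\eta_k|\eta_{1:k-1})\to1 .$$

The inequality $d_{TV}\le1-\frac12e^{-\mathrm{KL}}$ and Jensen's inequality give $\kappa\le1-\frac12e^{-\mathbb ED}$. So $\mathbb ED\to\infty$ on these indices, and Theorem 4.1 completes the proof of Theorem 3.1.

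### 4.2. Proof of Theorem 4.1

Fix $\beta\in(0,1/4)$, and call a level *admissible* if it lies in $[\beta L,(1-\beta)L]$. Put
$$R=e^{\beta L/(2d)},\qquad \delta=e^{-R^2/4}.$$
We use the standard Poisson summation estimates for discrete Gaussians, as in [3, 15].

In the norm $\|\cdot\|_\alpha$, the lattice $I$ has covolume $|\operatorname{disc}\mathbb K|^{1/2}e^{-\ell}$. Its dual consists of the functionals $z\mapsto\operatorname{Tr}(yz)$ with $y\in I^{-1}\mathfrak d^{-1}$, where $\mathfrak d$ is the different. For $y\ne0$ and admissible $\ell$, the AM–GM inequality bounds the squared dual norm from below:
$$\sum_j\alpha_j^2|\sigma_jy|^2\ge d\big(e^\ell/|\operatorname{disc}\mathbb K|\big)^{2/d}\ge cR^4 .$$
Poisson summation and a packing bound for the dual lattice give, uniformly in $z_0$ and $|u|\le R$,
$$\sum_{z\in I+z_0}e^{-\|z\|_\alpha^2/2}\,e^{\mathrm iu\sigma_1(z)/\alpha_1}=C_{\mathbb K}\,e^\ell\big(e^{-u^2/2}+O(\delta)\big).\tag{4.2}$$
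Only the bound $\ell\ge\beta L$ was used here. Comparing the widths $\alpha$ and $\sqrt2\alpha$ at $u=0$ therefore yields
$$\mathbb Ee^{\|Z\|_\alpha^2/4}=O(1),\qquad \mathbb P(\|Z\|_\alpha>R)=O(\delta),\qquad \max_z\mathbb P(Z=z)=O(e^{-\ell}).\tag{4.3}$$

**Lemma 4.2.** *The following hold as $S\to\infty$, uniformly over laws (4.1) of admissible level.*

1. *The law tends weakly to $\mathcal N(0,1)$, and its variance tends to $1$.*
2. *Given the coset, $Z$ can be recovered from the noisy value with error probability $O(\delta)$.*
3. *The law is at total variation distance $1-o(1)$ from every unimodal density.*

*Proof.* Part 1 follows from (4.2) and (4.3).

Let $z\ne z'$ be points of the coset with norms at most $R$. Since $\prod_j|\sigma_j(z-z')|\ge\operatorname{Norm}(I)$,
$$|\sigma_1(z-z')|/\alpha_1\ge g:=e^{-\ell}(2R)^{1-d}.$$
Around the image of each such point, place an interval of radius $r=R\sqrt a$, called a *tooth*. We have $g/r\ge ce^{\beta L/2}\to\infty$, so the teeth are disjoint. With probability $1-O(\delta)$, the noisy value lies in the tooth of $Z$. This proves part 2.

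Given a unimodal density, discard the at most three teeth whose centres lie within $g$ of its mode. By (4.3), the remaining teeth carry mass $1-o(1)$ under (4.1). Each has an adjacent gap of length $g-2r$ on the side facing the mode, and these gaps are disjoint. By monotonicity, the unimodal density gives the remaining teeth total mass at most $2r/(g-2r)=o(1)$. $\square$

The distance between two sources now means the total variation distance between their joint laws.

**Lemma 4.3.** *Let $W$ be a comb of level $\ell$, with $\ell\pm s$ admissible. Then $W^0$ is within $O(\delta)$ of a comb of level $\ell+s$, and $W^1$ is within $O(\delta)$ of a comb of level $\ell-s$.*

*Proof.* Condition on $Y,Y'$. With the bar denoting coordinatewise complex conjugation in $\mathbb K_{\mathbb R}$, define
$$Z^0=Z+\theta Z',\qquad Z^1=\frac{\bar\theta Z-Z'}{1+\theta\bar\theta},$$
$$I^0=I+\theta I,\quad I^1=I\cap\theta^{-1}I,\qquad \alpha_j^0=\alpha_j(1+|\theta_j|^2)^{1/2},\quad\alpha_j^1=\alpha_j(1+|\theta_j|^2)^{-1/2}.$$
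The fractional ideal $\mathfrak a=\mathcal O+\theta\mathcal O$ has norm $1/b$, by Gauss's lemma. Since $I^0=I\mathfrak a$ and $I^1=I\mathfrak a^{-1}$, the pairs $(I^0,\alpha^0)$ and $(I^1,\alpha^1)$ have levels $\ell+s$ and $\ell-s$.

Direct calculation gives
$$\|Z\|_\alpha^2+\|Z'\|_\alpha^2=\|Z^0\|_{\alpha^0}^2+\|Z^1\|_{\alpha^1}^2,\tag{4.4}$$
$$\lambda X+\mu X'=\sigma_1(Z^0)/\alpha_1^0+G^0,\qquad \mu X-\lambda X'=\sigma_1(Z^1)/\alpha_1^1+G^1.$$
Here $G^0,G^1$ are $\mathcal N(0,a)$ variables, independent of each other and of $(Z,Z')$.

The variable $Z^0$ ranges over a coset of $I^0$. Given $Z^0$, the pair $(Z,Z')$ can move by $(\theta x,-x)$ with $x\in I^1$, which moves $Z^1$ by $x$. By (4.4), $Z^1$ is then exactly a discrete Gaussian on a coset of $I^1$.

By (4.2), its normalizing constant is independent of the coset up to a factor $1+O(\delta)$. Thus $Z^0$ is within $O(\delta)$ of a discrete Gaussian with widths $\alpha^0$. This proves the claim for $W^0$.

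For $W^1$, estimate $Z^0$ from $(Y,Y',\lambda X+\mu X')$ using Lemma 4.2(2). The estimate is wrong with probability $O(\delta)$. When it is wrong, resample $Z^1$ from the discrete Gaussian on the coset prescribed by the estimate. The modified source is a comb of level $\ell-s$. $\square$

**Proof of Theorem 4.1.** Lemma 4.2(1) gives $\operatorname{Var}\xi_S\to1$. Put
$$\ell_j=L/2+s\sum_{k\le j}(-1)^{\omega_k},$$
and consider the paths with $\ell_j\in[2\beta L,(1-2\beta)L]$ for all $j\le n$. By Donsker's theorem, their probability tends to $\Psi(4s^2t/(1-4\beta)^2)$.

Each operation $W\mapsto W^0,W^1$ applies a fixed map to two independent copies, so it at most doubles distances. By Lemma 4.3 and induction, on these paths $W_n$ is within $O(2^n\delta)$ of a comb of level $\ell_n$. This error tends to zero, because $n=O(L^2)$ and $\log(1/\delta)=\frac14e^{\beta L/d}$.

The average distance between conditional laws is at most twice the distance between joint laws. Lemma 4.2(3) therefore gives $\kappa(W_n)\to1$. Lemma 4.2(1) and weak lower semicontinuity of variance give $V(W_n)\ge1-o(1)$, while $V(W_n)\le\operatorname{Var}\xi_S$.

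The input does not depend on $\beta$, so we may let $\beta\to0$ sufficiently slowly. $\square$

## 5. Hadamard Compression at Finite Block Length

### 5.1. Successive Reconstruction

The quantity $V(\eta_k|\eta_{1:k-1})$ is the least mean squared error for predicting $\eta_k$ from the earlier outputs. For the input $\xi_S$, a positive fraction of the outputs eventually become highly predictable, but not at any polynomial block length.

**Corollary 5.1.** *Let $\lambda$ be algebraic, let the input be $\xi_S$, and let $S\to\infty$.*

1. *Suppose that $n=o((\log S)^2)$. Discard a prescribed set containing a fixed positive fraction of the outputs, and estimate each discarded output from earlier outputs. Then the mean squared error per discarded output is at least $(1-o(1))\operatorname{Var}\xi_S$.*
2. *Suppose that $n/(\log S)^2\to\infty$. Then at least $(\frac13-o(1))N$ indices satisfy $V(\eta_k|\eta_{1:k-1})=O(S^{-1/4})$.*

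*Proof.* Part 1 follows from Theorem 4.1 with $t=0$.

For part 2, (4.2) and (4.3) give $H(Z)=L/2+O(1)$. Hence $h(\xi_S)-\frac12\log(2\pi ea)\le L/2+O(1)$. By the martingale property, (3.1) and Markov's inequality,
$$h(W_n)-\tfrac12\log(2\pi ea)\le 3L/4$$
with probability at least $\frac13-o(1)$. By Theorem 3.1, $\bar D(W_n)\le1$ with probability $1-o(1)$. When both hold, $V(W_n)\le e^2ae^{3L/2}=2e^2S^{-1/4}$. $\square$

### 5.2. Transcendental Kernels

Let $\lambda$ be transcendental. By Theorem 3.1(2) and a diagonal argument, there is a function $n(S)=o((\log S)^2)$ with $F_\varepsilon(S,n(S))\to0$. This function must depend on $\lambda$.

**Corollary 5.2.** *For every integer-valued $n(S)=o((\log S)^2)$, there is a dense $G_\delta$ set of transcendental $\lambda\in(0,1)$ for which*
$$\limsup_{S\to\infty}F_\varepsilon(S,n(S))=1\qquad\text{for all }\varepsilon>0 .$$

*Proof.* Let $O_r$ be the set of $\lambda$ such that $\mathbb E\kappa(W_{n(S)})>1-1/r$ for some $S>r$ and some $\xi\in\mathcal C_S$.

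For fixed $\xi$ and $n$, the density of $\eta$ is continuous in $\lambda$ in $L^1$. Also, $\kappa$ is $3$-Lipschitz in the joint law. Hence $O_r$ is open. By Theorem 4.1 with $t=0$, it contains every algebraic $\lambda$.

By Baire's theorem, $\bigcap_{r\ge1}O_r$ with the algebraic numbers removed is a dense $G_\delta$. On this set, the claim follows from $\kappa\le1-\frac12e^{-\mathbb ED}$. $\square$

We do not determine the true order of $n$ for an individual transcendental $\lambda$. In particular, we leave open whether a block length polynomial in $S$ suffices for almost every $\lambda$.

## Appendix A. Proof of Proposition 3.3

Let $U=U_P$ be independent of $X$. The nonnegative numbers $h(X+U)-h(U)$ and $h(X+U)-h(X)$ have sum at most $2K$. This gives the bound on $h(X)$, and also $I(X;X+U)\le2K$.

Choose a maximal set $\mathcal Z$ such that the translates $z+P$, $z\in\mathcal Z$, are disjoint. It is countable, and the sets $z+2P$ cover the group. Enumerate $\mathcal Z$, and let $Z$ be the first $z$ with $X\in z+2P$.

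If $X+U=w$, then $Z+P\subset w+4P$. By disjointness, at most $K$ values of $Z$ are possible. Therefore
$$H(Z)\le I(X;X+U)+\log K\le2K+\log K.$$
The last assertion follows from $\max_z\mathbb P(Z=z)\ge e^{-H(Z)}$. $\square$

## Appendix B. Proof of Proposition 3.4

*Discretization.* Fix $i$. Let $X^\circ=\lfloor X/\epsilon\rfloor$, replaced by $0$ when its modulus exceeds $M$. Put $\tilde X=\epsilon(X^\circ+U)$, with $U$ independent and uniform on $[0,1)$.

As $M\to\infty$ and then $\epsilon\to0$, the variable $\tilde X$ tends to $X$ in total variation, second moment and entropy. Entropy is upper semicontinuous under weak convergence with bounded second moments. We can therefore choose $\epsilon$ and $M$ so that
$$d_R(\tilde X,X)\le d_R(X,X)+1.$$
By continuity of translation in $L^1$, we can also ensure that shifting $X^\circ$ by any integer in $[0,i]$ changes its law by at most $1/i$ in total variation.

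The proposition is invariant under scaling, so assume $\epsilon=1$. Then $d_R(X^\circ,X^\circ)\le d_R(\tilde X,\tilde X)=O(1)$.

*The lattice.* By (F3), $X^\circ\approx U_Q$ for a progression of bounded rank. This relation survives translation of $Q$. It also survives passage to a larger or smaller progression of bounded rank and comparable size. So we may take $Q=Q_1$, where
$$Q_r=\Big\{\sum_{j=1}^mn_jw_j:\ n_j\in\mathbb Z,\ |n_j|\le rN_j\Big\},\qquad w_j\in\mathbb Z,$$
and we choose $m$ as small as possible.

Then $w_j\ne0$ and $N_j\to\infty$, since otherwise a direction could be dropped. For each fixed $r$, the progression $Q_r$ is proper, since otherwise (F4) would lower the rank. Define $\pi(x)=\sum_jN_jw_jx_j$. It is integer-valued on $\Gamma$ and injective on bounded parts of $\Gamma$.

*The vector $v$.* By Proposition 3.3, $X^\circ$ gives mass at least a fixed $c>0$ to a translate of $Q_2$. Fix an integer $J\ge1$. The shifts of this translate by $0,J,\dots,\lceil2/c\rceil J$ each have mass at least $c/2$, so two of them meet. Thus
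$$jJ\in Q_4\quad\text{for some }1\le j\le\lceil2/c\rceil .\tag{B.1}$$
Taking $J=1$ gives $v\in\Gamma$ with $\|v\|\le4$ and $\pi(v)$ a fixed positive integer. In particular, $m\ge1$.

Next take $J=k\pi(v)$ in (B.1), with $k$ fixed. Injectivity gives $\|jkv\|\le4$. Since $k$ is arbitrary, $\|v\|\to0$. Dividing $v$ by an integer makes it primitive and keeps these properties.

*Verification.* Suppose that $x=\gamma+uv$ is bounded, with $\gamma\in\Gamma$ and $\pi(x)=0$. Then $u\pi(v)\in\mathbb Z$, so $\pi(v)x$ is a bounded element of $\Gamma\cap\ker\pi$. Hence $x=0$. This proves injectivity on every $\Lambda_r$.

Since $\|v\|\to0$,
$$Q_{r/2}+[0,1]\subset P_r\subset Q_{2r}+[0,\pi(v)],$$
and so $|P_r|\asymp|Q|$.

Finally, for an independent copy $U'$ of $U$, we have $h(X^\circ-U_Q+U-U')\le H(X^\circ-U_Q)+\log2$. Thus $\tilde X\approx U_Q+U'$. The variables $U_Q+U'$ and $U_{P_1}$ are uniform on sets of measure comparable to $|Q|$, and their difference lies in $P_3$. Therefore
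$$X\approx\tilde X\approx U_Q+U'\approx U_{P_1}.\qquad\square$$
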